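# Exponential Speed-Ups in Cubical Boundary Filling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubical type theories equip the interval with no operations (cartesian), one connection (disjunctive), two connections (Dedekind), or two connections and a reversal (De Morgan). Kan filling can imitate each operation. We prove that doing without one can nevertheless make every proof exponentially longer.

We use the boundary problems of Doré, Cavallo and Mörtberg, whose solutions are terms without auxiliary definitions, and we let the dimension grow. If constraints may be conjunctions, all four theories are separated: for each consecutive pair there are cartesian problems of size $O(k)$ that are solved by one contortion of the stronger theory and whose shortest solutions in the weaker theory have size $2^{\Theta(k)}$. For reversals, conjunctions are not needed. We give cartesian problems of polynomial size in the original language that are solved by one De Morgan filler, while every Dedekind solution has at least $2^{k-1}$ leaves.

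## 1. Introduction

In cubical type theory [CCHM18, ABC+21], a proof of a higher equation is a cube with a prescribed boundary. Doré, Cavallo and Mörtberg [DCM26] isolate a small language for such *boundary problems*. Its terms are built by *contortion*, which reparameterises a given cube, and by *Kan filling*, which completes an open box. The available contortions depend on the operations chosen for the interval.

That choice matters for automation. Richer theories have far larger search spaces, but the examples in [DCM26] suggest that they also have simpler proofs. The first effect is quantified there. We quantify the second.

Consider a path $p$. With a reversal, its inverse is $p({\sim}j)$. Without one, we can write
$$\mathsf{fill}^{0\to1}\,l.[\,j=0\mapsto p(l)\mid j=1\mapsto p(0)\,]\ p(0).$$
This mentions $p$ three times, so nesting the construction gives terms of exponential size. However, the failure of one translation proves little. If the problem itself mentions no reversal, a solver might find an unrelated short proof. A lower bound has to exclude every arrangement of fillers.

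We obtain such bounds geometrically. Kan filling only rearranges pieces of the cubes given to it. Whatever a solution is topologically forced to cover must therefore be covered by the contortions at its leaves. We design problems where a single contortion of one theory covers exponentially more than any contortion of the next weaker theory.

**Contributions:** After fixing the language and the measure of size (§2), we

- separate all four contortion theories exponentially when constraints may be conjunctions. The lower bounds hold even if the weaker theory has diagonal constraints and filling between arbitrary atoms (§3, Theorem 3.7);
- separate De Morgan from Dedekind exponentially in the unmodified language of [DCM26], with bounds that match up to a factor $O(k)$ (§4, Theorem 4.7).

The lower bounds are unconditional. They concern terms as in [DCM26], so they do not cover lemmas with dimension parameters, or one clause shared by a disjunction of constraints. We leave open whether connections give a superpolynomial speed-up in the unmodified language.

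## 2. Boundary problems and the size of their solutions

### 2.1. Contortions and Kan cells

A *dimension context* $\Psi$ is a finite list of variables. An *atom* is a variable or an endpoint $0,1$. *Dimension terms* are elements of the free De Morgan algebra on $\Psi$. The *cartesian*, *disjunctive*, *Dedekind* and *De Morgan* theories allow the terms generated from atoms by $\emptyset$, $\{\vee\}$, $\{\vee,\wedge\}$ and $\{\vee,\wedge,{\sim}\}$, respectively. A *contortion* is a tuple of dimension terms, and a *substitution* is a tuple of atoms.

**Definition 2.1.** The **basic language** is that of [DCM26, §2], which we recall.

A *constraint* is an equation $r=e$ between an atom and an endpoint. A *boundary* is a list of clauses $\kappa\mapsto t$ that agree on overlaps, where $t$ is a cell over the context obtained by imposing the constraint $\kappa$. Clauses with unsatisfiable constraints are vacuous. We abbreviate $j=0\mapsto t\mid j=1\mapsto t$ to $\partial j\mapsto t$.

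A *cell context* is a list of hypotheses $a(\Psi):[\phi]$. A *contorted cell* $a(\psi)$ is a hypothesis applied to a contortion. The boundary of each hypothesis consists of contorted cells over earlier hypotheses.

*Kan cells* are generated from contorted cells by
$$\mathsf{fill}^{e\to r}\,l.[\phi]\ u,$$
where $e$ is an endpoint and $r$ an atom. The cells in $\phi$, called *sides*, may mention $l$, but its constraints may not. The *base* $u$ must agree with $\phi[l\mapsto e]$. Equality is the congruence generated by the following rules.

- (E1) If the boundary of $a$ contains $\kappa\mapsto t$ and $\psi$ makes $\kappa$ true, then $a(\psi)$ equals $t$ contorted by $\psi$.
- (E2) The filler equals $u$ if $r=e$. It equals $t[l\mapsto r]$ if $\phi$ contains $\kappa\mapsto t$ with $\kappa$ true.
- (E3) Substitution commutes with both term formers.

**Definition 2.2.** In the **extended language**, a constraint is any finite conjunction of equations between atoms, and the source $e$ of a filler may be any atom. The rules are otherwise the same.

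Conjunctions of endpoint equations occur in [CCHM18]. Equations between variables and general sources occur in [ABC+21]. Our interpretations ignore the order and repetition of clauses, so it does not matter whether boundaries are identified up to these.

**Definition 2.3.** A **boundary problem** consists of a cell context and a boundary, called the goal. A **solution** is a Kan cell agreeing with the goal. The problem is **cartesian** if it mentions only cartesian contortions. The **leaves** of a term $t$ are its occurrences of contorted cells, and $|t|$ is their number.

Following [CR79], we say that a theory $T$ **simulates** $T'$ if every cartesian problem with a $T'$-solution has a $T$-solution whose length is bounded by a fixed polynomial in the lengths of the problem and the given solution.

We bound $|t|$ from below, so a contortion counts as one leaf however large its formulas are. Call a term **reduced** if, outside vacuous clauses, none of its fillers has a true constraint.

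**Lemma 2.4.** *Every term in $m$ variables equals a reduced term with no more leaves and no greater nesting depth. Its non-vacuous subterms have at most $m$ variables, and exactly $m$ in the basic language.*

*Proof.* Push substitutions to the leaves, and use (E2) to replace any filler with a true constraint by an instance of a side. This terminates because it removes fillers. A satisfiable constraint that is not true eliminates at least one variable, and exactly one in the basic language. Passing to a side adds only the filling variable. ∎

### 2.2. Contortions as maps of cubes

Reading $\vee,\wedge,{\sim}$ as $\max,\min$ and $v\mapsto1-v$ turns a contortion into a piecewise linear (PL) map of cubes. The hyperplanes $v_i=v_j$ cut $[0,1]^m$ into simplices. On each of them, a Dedekind term is a coordinate or a constant.

The next lemma is a standard computation with twisted incidence matrices; compare [For93].

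**Lemma 2.5.** *Let $a_1,b_1,\dots,a_m,b_m$ be Dedekind terms in $m$ variables, and let $q$ be an indeterminate. On each simplex,*
$$\bigwedge_{i=1}^m(da_i-q\,db_i)=D(q)\,dv_1\wedge\dots\wedge dv_m,$$
*where $D=0$ or $D=\pm q^{n_0}(1-q^{n_1})\cdots(1-q^{n_r})$ with $r\le m$. In particular, $|D(1)|\le1$.*

*Proof.* The polynomial $D$ is the determinant of a matrix with rows $\alpha-q\beta$, where each of $\alpha,\beta$ is zero or a standard basis vector. Its entries are $0$, $1$, $-q$ or $1-q$. If a row or column has at most one nonzero entry, expand along it and use induction.

Otherwise every row and every column has exactly two nonzero entries. After permuting rows and columns, the matrix is a direct sum of blocks, each supported on a cycle. The determinant of a block is a sum of two signed monomials. It vanishes at $q=1$, where the rows sum to zero, so it is $\pm(q^a-q^b)$. ∎

## 3. Separating the four contortion theories

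In this section the problems and the upper bounds use just one feature beyond the basic language: conjunctions of at most three endpoint equations. The lower bounds hold for the whole extended language.

### 3.1. Truth tables as boundary problems

Let $o\in\{\vee,\wedge,{\sim}\}$ have arity $d$. Let $x=(x_1,\dots,x_k)$ consist of $k$ blocks of $d$ variables, and let $w=(w_1,\dots,w_k)$ consist of single variables.

**Problem 3.1** ($\mathrm{Table}^o_k$). The hypotheses are a point $\star$ and
$$\begin{aligned}
a(x)&:[\,x_i=\varepsilon\mapsto\star\,],\\
c(x,w,z)&:[\,z=0\mapsto a(x)\mid z=1\mapsto\star\mid (x_i,w_i)=(\varepsilon,o(\varepsilon))\mapsto\star\,].
\end{aligned}$$
The goal, over $(x,z)$, is
$$[\,z=0\mapsto a(x)\mid z=1\mapsto\star\mid x_i=\varepsilon\mapsto\star\,].$$
Each boundary has one clause for every $i\le k$ and $\varepsilon\in\{0,1\}^d$.

This is a cartesian problem with $O(k)$ symbols. Rule (E1) gives its short solution at once.

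**Proposition 3.2.** *The contorted cell $c(x,o(x_1),\dots,o(x_k),z)$ solves $\mathrm{Table}^o_k$.* ∎

The problem can also be solved without $o$.

**Proposition 3.3.** *$\mathrm{Table}^o_k$ has a cartesian solution of size $2^{O(k)}$.*

*Proof.* Starting from $c(x,w,z)$, we eliminate the $w_i$ in turn. The current cell $t$ will always agree with the boundary of $c$, with the equations on eliminated variables deleted.

To eliminate $w_i$, write $t(r)$ for $t[w_i\mapsto r]$, and let $\chi$ be the clauses not mentioning $w_i$. We need a cell $t'$ that agrees with $\chi$ and equals $t(o(\varepsilon))$ when $x_i=\varepsilon$. We adapt the inverse and pseudo-$\vee$ constructions of [DCM26, §3.2].

For ${\sim}$, take
$$t'=\mathsf{fill}^{0\to1}\,l.[\,\chi\mid x_i=0\mapsto t(l)\mid x_i=1\mapsto t(0)\,]\ t(0).$$
For $\vee$, write $x_i=(j,j')$ and take
$$\begin{aligned}
R(r)&=\mathsf{fill}^{1\to r}\,l'.[\,\chi\mid l=0\mapsto t(0)\mid l=1\mapsto t(l')\,]\ t(l),\\
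t'&=\mathsf{fill}^{0\to1}\,l.[\,\chi\mid j=0\mapsto R(j')\mid j'=0\mapsto R(j)\mid j=1\mapsto t(l)\mid j'=1\mapsto t(l)\,]\ t(0).
\end{aligned}$$
We have $R(1)=t(l)$, and $R(r)$ equals $t(0)$ at $l=0$ and $t(r)$ at $l=1$. These equations give both well-formedness and the required values. For $\wedge$, exchange $0$ and $1$.

In every case $|t'|\le9|t|+O(k)$. ∎

### 3.2. Solutions as coverings

We first check that filling can be interpreted without leaving a given subspace.

**Lemma 3.4.** *Let $U\subseteq X$ be spaces. The continuous maps $[0,1]^\Psi\to X$ carry a filling operation for the extended language that satisfies (E2) and (E3), and whose result lies in $U$ whenever its base and sides do.*

*Proof.* A *cubical set* is a presheaf on dimension contexts and substitutions. Let $I$ be the cubical set of atoms and $X^\square$ that of continuous cubes in $X$. The functor $(-)^\square$ is right adjoint to geometric realisation.

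The realisation of a cubical set $Y$ is that of a simplicial set whose $n$-simplices are the $n$-cubes of $Y$, read on the simplex $1\ge v_1\ge\dots\ge v_n\ge0$ (see [ACC+24]). Indeed, both constructions preserve colimits and agree on representables. Realisation therefore preserves finite products and takes inclusions to CW inclusions.

A *box* over $\Psi$ consists of an atom $r$, a finite union $A\subseteq[0,1]^\Psi$ of solution sets of constraints, and a continuous map
$$(A\times[0,1])\cup\operatorname{graph}(r)\longrightarrow X.$$
Call it *total* if $A$ is the whole cube. Boxes form a cubical set $B$ with a map $r\colon B\to I$. For $B'\subseteq B$, put
$$P(B')=(B'\times I)\cup\operatorname{graph}(r)\subseteq B\times I.$$
A filling operation satisfying (E3) is a map $B\times I\to X^\square$. Rule (E2) prescribes it on $P(B')$, where $B'$ consists of the total boxes.

For any $B'$, the realisations of $P(B')$ and $B\times I$ both deformation retract onto the graph. The first is therefore a retract of the second. By adjunction, every map $P(B')\to X^\square$ extends to $B\times I$.

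Apply this first to $U$ and its total boxes. Then apply it to $X$, letting $B'$ consist of the total boxes and all boxes in $U$, and using the operation already chosen on the latter. ∎

Let $V\subseteq\{0,1\}^{d+1}$ be the graph of $o$.

**Lemma 3.5.** *Let $g_1,\dots,g_k\colon[0,1]^{d+1}\to[0,1]$ be continuous, each mapping $V$ onto $\{0,1\}$. Put*
$$G(x,w,z)=\big(g_1(x_1,w_1),\dots,g_k(x_k,w_k),z\big).$$
*If $t$ is a reduced solution of $\mathrm{Table}^o_k$, then the images of $G\circ\psi$, over the non-vacuous leaves $c(\psi)$ of $t$, cover $[0,1]^{k+1}$.*

*Proof.* The union of the images is closed. If it is not the whole cube, it misses an interior point $p$. Choose $\eta>0$ smaller than the last coordinate of $p$, and put $\lambda(z)=\min(1,z/\eta)$.

Let $Q$ be the union of all facets of $[0,1]^{k+1}$ except $z=0$, and let $X=[0,1]^{k+1}/Q$. The facet $z=0$ becomes a $k$-sphere $S$. Radial projection retracts $U=X\setminus\{p\}$ onto $S$.

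Write $\bar g_i(x_i)=g_i(x_i,o(x_i))$. Interpret $\star$ as the collapsed point, $a(x)$ as $(\bar g(x),0)$, and $c(x,w,z)$ as
$$\big((1-\lambda(z))\,\bar g(x)+\lambda(z)\,g(x,w),\ z\big).$$
This respects (E1), because $g_i=\bar g_i\in\{0,1\}$ on $V$. Every non-vacuous leaf misses $p$. Interpreting fillers by Lemma 3.4, we find that $t$ denotes a map $[0,1]^{dk+1}\to U$.

In the $i$th block, choose a segment from a corner where $\bar g_i=0$ to a corner where $\bar g_i=1$. Restricting to these segments gives a map $[0,1]^{k+1}\to U$. The goal forces it to collapse $Q$ and, on $z=0$, to be induced by a product of self-maps of $[0,1]$ fixing the endpoints. Its boundary thus maps to $S$ with degree $\pm1$. Composing with $U\to S$ extends this boundary map over a ball, a contradiction. ∎

### 3.3. What one contortion can cover

**Lemma 3.6.** *Let $V=\{000,100,010,111\}$ be the graph of $\wedge$. The image of a disjunctive contortion $[0,1]^m\to[0,1]^{3k}$ with $m\le2k+1$ contains at most $3e^{-k/320}\,4^k$ points of $V^k$.*

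*Proof.* A vertex in the image is the image of a vertex, as one sees by rounding. Each coordinate $w_i$ is either the constant $1$ or a disjunction of variables. Choose a maximal matching between indices $i$ and variables occurring in $w_i$, and let $r$ be its size.

Suppose $r\le k/10$. The unmatched $w_i$ depend only on the $r$ matched variables, so $w$ takes at most $4^r$ Boolean values. Each value is shared by at most $3^k$ points of $V^k$. The count is at most $(3\cdot4^{1/10})^k<3.5^k$, which suffices.

Suppose $r>k/10$. By Hoeffding's inequality [Hoe63], a sum of $r$ independent bits deviates from its mean by at least $r/8$ in a given direction with probability at most $e^{-r/32}$. Hence at most $e^{-r/32}4^k$ points of $V^k$ have $w_i=1$ for more than $3r/8$ matched indices.

A matched variable equal to $1$ forces its $w_i$ to be $1$. Every other covered point therefore comes from an assignment in which at most $3r/8$ matched variables are $1$. There are at most $e^{-r/32}2^{2k+1}$ such assignments. Adding the two counts proves the lemma. ∎

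**Theorem 3.7.** *In the extended language:*

1. *every cartesian solution of $\mathrm{Table}^\vee_k$ has at least $e^{k/320}/3$ leaves;*
2. *every disjunctive solution of $\mathrm{Table}^\wedge_k$ has at least $e^{k/320}/3$ leaves;*
3. *every Dedekind solution of $\mathrm{Table}^\sim_k$ has at least $2^k$ leaves.*

*Consequently, none of the four theories simulates a stronger one, either in the extended language or in the basic language with conjunctions.*

*Proof.* By Lemma 2.4, we may assume that the solution is reduced and that its leaves have at most $dk+1$ variables.

For (1) and (2), fix $(v_1,\dots,v_k)\in V^k$, and let $g_i$ be the $\ell^\infty$ distance from $v_i$. By Lemma 3.5 the origin is covered, so the $(x,w)$-part of some leaf passes through $(v_1,\dots,v_k)$. Thus the leaves cover all $4^k$ points of $V^k$, and Lemma 3.6 gives (2). Exchanging $0$ and $1$ turns the graph of $\vee$ into that of $\wedge$ and preserves cartesian contortions, so it also gives (1).

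For (3), take $g_i=(1+x_i-w_i)/2$. If $\psi$ has $k+1$ variables, Lemma 2.5 bounds the absolute Jacobian of $G\circ\psi$ by $2^{-k}$. If it has fewer, the image has volume zero. Covering the unit cube takes at least $2^k$ leaves.

The last assertion follows from Proposition 3.2. ∎

## 4. Reversals in the basic language

Without conjunctions, a hypothesis cannot directly collapse a corner of a block. We will collapse corners through a chain of rewrites instead. We also replace the covering argument by one that counts multiplicities. Everything in this section takes place in the basic language.

### 4.1. A context with a counter

**Problem 4.1** ($\mathrm{Shift}_k$). Let $k\ge1$ and $N=2k^2$. The hypotheses are a point $\star$, followed by cells $b_n$ and $c_n$ for $n=1,\dots,N$. We read $b_0$ and $c_0$ as $\star$.

- The cell $b_n(x,y^0,y^1)$ has $k$ blocks $(x_i,y_i^0,y_i^1)$ of three variables. Its face $x_i=e$ is $b_{n-1}$ with the $i$th block replaced by $(y_i^e,0,0)$.
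- The cell $c_n(x,y,z)$ has $k$ blocks $(x_i,y_i)$ and one further variable $z$. Its face $x_i=e$ is $c_{n-1}$ with the $i$th block replaced by $(y_i,0)$. Its face $z=0$ is $b_n(x,y,y)$, and its face $z=1$ is $\star$.

No other faces are specified. The goal, over $(x_1,\dots,x_k,z)$, is
$$[\,z=0\mapsto b_N(x,\vec1,\vec0)\mid z=1\mapsto\star\mid\partial x_i\mapsto\star\ \ (i\le k)\,].$$

The context is well formed. Rewrites in different blocks commute. On $x_i=e$ and $z=0$, both clauses of $c_n$ give $b_{n-1}(x,y,y)$ with $i$th block $(y_i,0,0)$. On $z=1$ everything is $\star$. The problem is cartesian and has $O(k^4)$ symbols.

A block consisting of endpoints can be rewritten repeatedly until $n$ reaches zero. Hence
$$\text{an instance of }b_n\text{ or }c_n\text{ with a constant block equals }\star.\tag{1}$$

**Proposition 4.2.** *$\mathrm{Shift}_k$ has a De Morgan solution with one filler and $2k+3$ leaves.*

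*Proof.* With operations applied componentwise, take
$$\mathsf{fill}^{0\to1}\,l.[\,z=0\mapsto b_N(x,\ {\sim}x\vee l,\ {\sim}x\wedge{\sim}l)\mid z=1\mapsto\star\mid\partial x_i\mapsto\star\,]\ \ c_N(x,{\sim}x,z).$$
In the first side, $x_i=0$ gives $y_i^0=1$, and $x_i=1$ gives $y_i^1=0$. After one rewrite, (1) shows that both faces are $\star$. The base has these faces by (1) as well. Finally, the first side is $c_N(x,{\sim}x,0)$ at $l=0$ and $b_N(x,\vec1,\vec0)$ at $l=1$. ∎

**Proposition 4.3.** *$\mathrm{Shift}_k$ has a cartesian solution with at most $(2k+2)2^k$ leaves.*

*Proof.* Let $\gamma$ be a tuple whose $i$th block is one of
$$(x_i,1,0),\qquad(x_i,0,0),\qquad(0,x_i,x_i).$$
We construct a cell $H_\gamma$ with the goal boundary, except that its face $z=0$ is $b_N(\gamma)$. If no block has the first form, an instance of $c_N$ works, by (1).

Otherwise choose a block $i$ of the first form. Replace it by $(x_i,0,0)$, $(0,x_i,x_i)$ and $(x_i,l,0)$ to obtain $\gamma'$, $\gamma''$ and $\gamma_l$, respectively. Put
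$$H_\gamma=\mathsf{fill}^{0\to1}\,l.\left[\begin{array}{l}z=0\mapsto b_N(\gamma_l)\mid z=1\mapsto\star\\ x_i=0\mapsto H_{\gamma''}[x_i\mapsto l]\mid x_i=1\mapsto\star\\ \partial x_j\mapsto\star\quad(j\ne i)\end{array}\right]H_{\gamma'}.$$
On $z=0$ and $x_i=0$, both clauses give $b_{N-1}$ with $i$th block $(l,0,0)$. All other overlaps of clauses give $\star$. The side $x_i=0$ is $\star$ at $l=0,1$, so the base fits and the result has the required boundary.

Each step makes two recursive calls and adds $2k+1$ leaves. ∎

### 4.2. Kan filling does not create mass

We now interpret cells as piecewise polynomial differential forms [Sul77]. Such a form on a compact polyhedron consists of polynomial forms on the simplices of a triangulation, agreeing on common faces, and taken up to subdivision. These forms glue along subpolyhedra, pull back along PL maps, and satisfy Stokes' theorem.

To fill a box, we pull back along an explicit retraction. For $0\le s\le\frac14$, put
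$$h_s(v)=v+\max\big(-s,\min(s,v-\tfrac12)\big),$$
and let $\bar h_s$ be its truncation to $[0,1]$. These functions are PL in $(s,v)$ and commute with $v\mapsto1-v$. The map $\bar h_0$ is the identity, and $\bar h_s$ sends points within $s$ of an endpoint to that endpoint. Moreover,
$$h_{s'}(v')-h_s(v)\ge(v'-v)-|s'-s|\qquad\text{for }v'\ge v.\tag{2}$$

Consider a filler from $0$ in $m$ variables, with constraints $r_\alpha=e_\alpha$. Let $A\subseteq[0,1]^m$ be the set where some constraint holds. Put $\delta(v)=\min_\alpha|r_\alpha(v)-e_\alpha|$, with value $1$ if there are no constraints. Define
$$\rho(v,l)=\big(\bar h_s(v_1),\dots,\bar h_s(v_m),\ l-4s\big),\qquad s=\min\big(l/4,\delta(v)\big).$$
If $s=l/4$, the last coordinate is zero. Otherwise the first $m$ coordinates satisfy a constraint. Also $s=0$ whenever $l=0$ or $v\in A$. Thus $\rho$ is a PL retraction onto the box
$$(A\times[0,1])\cup([0,1]^m\times\{0\}).$$

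The forms of the base and sides glue to a form on this box. We interpret $\mathsf{fill}^{0\to r}$ as its pullback along
$$f(v)=\rho(v,r(v)).$$
Fillers from $1$ are treated by reflecting all coordinates.

Rule (E2) holds because $\rho$ is a retraction. Rule (E3) holds because $\delta$ commutes with substitution and the same endpoint-preserving function is applied to every coordinate. So any assignment of $k$-forms to the hypotheses that respects their boundaries extends to all cells, and respects equality.

Fix such an assignment $t\mapsto\beta_t$. For a cell in $k+1$ variables, define its **mass** by
$$\mu(t)=\int_{[0,1]^{k+1}}|d\beta_t|.$$

**Lemma 4.4.** *The mass of a reduced filler in $k+1$ variables is at most the mass of its base plus the masses of its sides, counting one side for each constrained facet.*

*Proof.* By symmetry, consider a filler from $0$. Its box is a union of cubes of dimension $k+1$, namely the base and the sides. By change of variables, it suffices to show that an interior point $(v',l')$ of one of these cubes has at most one preimage $v$ under $f$.

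For each coordinate with $0<v'_j<1$, we have $v'_j=h_s(v_j)$. On the base this accounts for every coordinate. On the side $v'_a=e$ it accounts for all but the $a$th. There $l'>0$, so $s=\delta(v)$. A constraint attaining this minimum holds at $v'$, and hence $|v_a-e|=s$. Since $h_s$ is injective, in both cases $s$ determines $v$.

It remains to recover $s$ from the equation $r(v)=l'+4s$.

- If $r$ is constant, this is immediate.
- If $r=v_j$ and $0<v'_j<1$, then $v'_j=h_s(l'+4s)$. This is strictly increasing in $s$ by (2).
- If $r=v_a$ on the side $v'_a=e$, then $l'+4s$ equals $s$ or $1-s$, according as $e=0$ or $e=1$.

In each case there is at most one value of $s$. ∎

It matters that the lemma has no constant factor: a factor at each filler would accumulate exponentially with the depth.

### 4.3. A form that detects reversals

Define linear functionals on $\mathbb R[q]$ by
$$\Lambda_n(P)=(-1)^n\,[q^{n-1}]\ \frac{P(q)}{(1-q)^{k+1}},$$
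where $[q^j]$ extracts a coefficient. Then
$$\Lambda_0=0,\qquad\Lambda_n(-qP)=\Lambda_{n-1}(P).\tag{3}$$
We apply them coefficientwise to forms depending polynomially on $q$. Put
$$\theta_i=x_i-q\big((1-x_i)y_i^0+x_iy_i^1\big),$$
and assign
$$\beta_\star=0,\qquad
\beta_{b_n}=\Lambda_n\Big(\bigwedge_{i=1}^k d\theta_i\Big),\qquad
\beta_{c_n}=(1-z)\,\Lambda_n\Big(\bigwedge_{i=1}^k(dx_i-q\,dy_i)\Big).$$

**Lemma 4.5.** *This assignment respects the boundaries in Problem 4.1.*

*Proof.* On the face $x_i=e$ of $b_n$, the $i$th factor restricts to $-q\,dy_i^e$. For the replacement block $(y_i^e,0,0)$, it is $dy_i^e$. The two forms agree by (3). The same argument applies to the faces $x_i=e$ of $c_n$.

On $y^0=y^1=y$ we have $\theta_i=x_i-qy_i$, which checks the face $z=0$. On $z=1$ the form vanishes. ∎

Write $B_j=\binom{j+k}{k}$ for the coefficient of $q^j$ in $(1-q)^{-k-1}$. This sequence is increasing.

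**Lemma 4.6.** *Every Dedekind contorted cell in $k+1$ variables has mass at most $B_{N-1}$.*

*Proof.* The forms of $\star$ and $b_n$ are closed, while
$$d\beta_{c_n}=-\Lambda_n\Big(dz\wedge\bigwedge_i(dx_i-q\,dy_i)\Big).$$
On each simplex, the absolute density of a Dedekind pullback is therefore $|\Lambda_n(D)|$, with $D$ as in Lemma 2.5 and $r\le k+1$. For $j\le r$, put
$$P_j=\frac{(1-q^{n_1})\cdots(1-q^{n_j})}{(1-q)^{k+1}}.$$
Each $P_j$ has nonnegative coefficients, since every factor of the numerator can be divided by its own factor $1-q$. Hence, coefficientwise,
$$0\le P_j=P_{j-1}-q^{n_j}P_{j-1}\le P_{j-1}.$$
It follows that $|\Lambda_n(D)|\le B_{n-1}\le B_{N-1}$. The cube has volume one. ∎

**Theorem 4.7.** *In the basic language, every Dedekind solution of $\mathrm{Shift}_k$ has at least $2^{k-1}$ leaves, and its fillers are nested to depth at least $(k-1)/\log_2(2k+3)$. In particular, none of the cartesian, disjunctive and Dedekind theories simulates the De Morgan theory.*

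*Proof.* Let $t$ be a solution, which we may take to be reduced. Its form vanishes on every facet except $z=0$. There $y_i^0=1$ and $y_i^1=0$, so $d\theta_i=(1+q)\,dx_i$. Stokes' theorem gives
$$\mu(t)\ \ge\ \big|\Lambda_N\big((1+q)^k\big)\big|\ =\ \sum_{j=0}^k\binom kj B_{N-1-j}\ \ge\ 2^kB_{N-1-k}.$$
Since $N=2k^2$,
$$\frac{B_{N-1-k}}{B_{N-1}}=\prod_{i=1}^k\Big(1-\frac{k}{N-1+i}\Big)\ge1-\frac{k^2}{N}=\frac12 .$$
Thus $\mu(t)\ge2^{k-1}B_{N-1}$.

On the other hand, Lemmas 4.4 and 4.6 give $\mu(t)\le|t|\,B_{N-1}$ by induction on $t$. This proves the bound on leaves.

A box in $k+1$ variables has one base and at most $2k+2$ constrained facets. The same lemmas therefore bound the mass of a term of depth $h$ by $(2k+3)^hB_{N-1}$, which proves the bound on depth. The last assertion follows from Proposition 4.2. ∎

By Proposition 4.3, the bound on leaves is optimal up to a factor $O(k)$. Whatever its search strategy, a solver that outputs Dedekind terms needs time exponential in $k$ on $\mathrm{Shift}_k$, although a De Morgan solution exists at depth one.

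## 5. Future and related work

The closest work is [DCM26], which supplies the language, raises the trade-off between contortion theories, and gives examples where richer contortions simplify a solution. We know of no earlier superpolynomial separation between these theories. Buchholtz and Morehouse [BM17] compare the underlying cube categories homotopically. Cavallo and Sattler [CS26] show that adding a reversal is conservative for opaque cubical type theories with a self-dual interval. Theorems 3.7 and 4.7 concern the cost of eliminating it from explicit boundary terms.

Bounding a filling from below by Stokes' theorem is a classical technique, used for isoperimetric functions of groups in [ECH+92]. Filakovský, Franek, Wagner and Zhechev [FFWZ18] prove exponential lower bounds for simplicial representatives of homotopy classes. Separating two theories requires an additional ingredient: a measure that is small on every contortion of one theory and large on a contortion of the other.

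Two questions remain. The first is whether connections give a superpolynomial speed-up in the basic language. Our examples use conjunctions to constrain faces of codimension two, and we do not know how to remove them.

The second concerns sharing. If lemmas may be defined once and instantiated by substitutions, the solutions of Proposition 3.3 have polynomial size. On these problems, a solver for a weaker theory can thus avoid exponential output by introducing lemmas. It would be useful to know whether that always suffices, that is, whether all four theories simulate one another once such lemmas are allowed.
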